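\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\atanh}{\operatorname{atanh}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Burn-in thresholds of collapsed block models}
\author{Claude}
\date{Autonomous unpublished manuscript}

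\begin{document}
\maketitle

\begin{abstract}
On a sparse binary network the Bernoulli and the Poisson representations of a block model are usually treated as interchangeable. We prove that the choice can change the running time of the collapsed Gibbs sampler from polynomial to superpolynomial. Consider a planted partition of $n$ nodes with equal expected degrees, whose tie probabilities lie within a relative contrast $\theta$ of their mean $p\le1/4$, with $\theta^{-2}\ge C\log n$. With any fixed number of labels, the sampler of the Poisson or the microcanonical degree-corrected evidence, started at random, learns at most $1/(n\theta^2)$ nats per node during $\exp(c/\theta^2)$ moves. This holds however large the signal-to-noise ratio $\SNR$ is, and also when split and merge moves with a random launch are added. We then determine the burn-in for two equal communities, fitted with one within and one between probability under a uniform label prior, when $\log^2n\ll\SNR\ll n/\log n$. The Bernoulli sampler reaches the planted partition after $n/(8\,\SNR)$ sweeps times a random factor, which converges in law to the hitting time of an explicit diffusion. The Poisson sampler is slower by the factor $\exp\{(1+o(1))/(4\theta^2)\}$ as $\theta\to0$, so it is polynomial exactly when $\theta^{-2}=O(\log n)$. In the same setting, raising the Bernoulli likelihood to a fixed power in $[1/2,1)$ makes the burn-in superpolynomial.
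\end{abstract}

\section{Introduction}\label{sec:intro}

Bayesian fits of the stochastic block model \citep{Holland1983} are usually computed by integrating out the tie probabilities and reallocating one node at a time \citep{McDaid2013,Peixoto2017,Geng2019}. The ties can be scored as Bernoulli variables or as Poisson counts, and degree correction is built on the second choice \citep{Karrer2011}. Take two equal camps with mean degree $\sqrt n$, whose within and between probabilities differ from their mean by the fraction $n^{-1/8}$. The signal-to-noise ratio is $n^{1/4}$, far above the Kesten--Stigum value $1$, and the density tends to zero, so the choice appears harmless. For the two-parameter model we show that, from random labels, the Bernoulli sampler finds the camps in order $n^{3/4}$ sweeps and the Poisson sampler needs $\exp\{(1+o(1))n^{1/4}/4\}$ sweeps.

\citet{PR2026} set out to tell an analyst in advance when a fitted partition can be trusted, by computing the thresholds at which one partition has higher evidence than another. One of their thresholds concerns the representation. They identify the gap between the two evidences and the small dense classes on which it changes a decision. A comparison of evidences does not say whether the sampler will visit the better partition, and in their experiments single-site chains from a random start often do not. This paper computes the thresholds of the search. It finds that their gap governs the running time on large sparse networks, where it is a vanishing fraction of the fit.

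Earlier analyses stop short of this question. \citet{Zhuo2021} prove rapid mixing of a collapsed sampler from a start that is already correlated with the truth. \citet{Liu2024} and \citet{Rajaraman2025} allow arbitrary starts, with the strength of the interaction fixed in advance, whereas a collapsed sampler has to learn it. \citet{Ascolani2026} obtain a diffusion limit for a collapsed mixture sampler when the target is the prior.

The mechanism is a cancellation. A sampler that knows nothing of the communities can make its own partition look assortative by fitting noise. Under the Bernoulli evidence the fit it gains equals, to leading order, the entropy it gives up, so the fitted contrast performs a random walk. The communities appear when the walk first reaches a critical level. The Poisson evidence undervalues the fit by a fraction equal to the density of the network, and a tempered likelihood undervalues it by design. The leading terms having cancelled, this deficit is a barrier that the walk must cross.

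There are three results. First, Theorem~\ref{thm:barrier} establishes the barrier for the Poisson and the degree-corrected evidences, for any fixed numbers of communities and labels, with split and merge moves included. Second, Theorem~\ref{thm:law} treats two equal communities and the two-parameter model. It gives the limit law of the burn-in when the barrier is bounded and the exact exponent when it diverges. Third, Corollary~\ref{cor:thr} locates the contrast and the temperature at which the burn-in of that model ceases to be polynomial. Table~\ref{tab:rule} collects the rates.

\begin{table}[t]\centering\small
\caption{Burn-in from a random start. The first row assumes equal expected degrees and $\theta^{-2}\ge C\log n$. The other rows count sweeps in the two-parameter model with two equal communities and $\log^2n\ll\SNR\ll n/\log n$, where $T=n/\SNR$.}\label{tab:rule}
\begin{tabular}{lll}\toprule
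Evidence & Burn-in & Result\\\midrule
Poisson or degree-corrected, $K$ labels & at least $\exp(c/\theta^2)$ moves & Theorem~\ref{thm:barrier}\\
Bernoulli & $T\zeta_0/8$ in law & Theorem~\ref{thm:law}(a)\\
Poisson, $\theta$ fixed & $T\zeta_{1/\theta^2}/8$ in law & Theorem~\ref{thm:law}(a)\\
Poisson, $\theta\to0$ & $T\exp\{(1+o(1))/(4\theta^2)\}$ & Theorem~\ref{thm:law}(b)\\
Bernoulli, fixed power $t\in[\frac12,1)$ & $\exp\{(1+o(1))(1-t)T/(4t)\}$ & Theorem~\ref{thm:law}(b)\\
\bottomrule\end{tabular}
\end{table}

The paper is theoretical and reports no experiments. It does not cover spectral starts or spectral launch states. The appendix contains the proofs.

\section{Related work}\label{sec:related}

The polynomial mixing bound of \citet{Zhuo2021} requires a correlated start for two communities and a weakly consistent one for more. \citet{Peixoto2014} observes long metastable periods from random starts, and \citet{Chang2024} report that many runs fail from a poor start. \citet{Bhamidi2026} prove an exponential lower bound for a chain that targets modularity, started from its Gibbs measure conditioned to be far from the planted partition. The lower bounds below hold from uniformly random labels. The split and merge move is that of \citet{Jain2004}, and power posteriors are used for thermodynamic integration by \citet{Friel2008}.

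\citet{Decelle2011} found by the cavity method that the free energy does not depend on the fitted parameters while belief propagation sits at its uninformative fixed point, and \citet{Kawamoto2018} studies the consequences for the EM algorithm. \citet{Ascolani2026} point out a similar flatness in mixture posteriors. The function $\rho_0$ below, which describes the flat region to constant order, has the form of the second moment computed by \citet{Mossel2015}. In the spiked Wigner model at a fixed inverse temperature, \citet{Rajaraman2025} show under a mixing condition that Glauber dynamics becomes correlated with the spike when the inverse temperature times the spike strength exceeds one. That is the critical level of our walk, and we use the same Gaussian decomposition of the spike as they and \citet{Liu2024} do.

Poincar\'e inequalities for Ising measures under a spectral condition are due to \citet{Eldan2022} and were extended by \citet{Anari2024}. We need a pointwise gradient bound as well, and derive both by the method of \citet{Bakry1985}. The resulting covariance bound is a transport-information inequality in the sense of \citet{Guillin2009}. We know of no earlier limit law for the burn-in of a block model sampler, and of no earlier separation between the running times of the two representations.

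\section{Model and inference}\label{sec:model}

\subsection{Notation}
The network $A$ has $n$ nodes, $N=\binom n2$ dyads $e=ij$ and $|A|$ edges. The planted labelling $z^\star$ has $K^\star$ communities of sizes $n_a^\star$, and the dyads are independent Bernoulli variables with means
\begin{equation}\label{eq:model}
p_{ij}=p\,(1+\theta S_{z_i^\star z_j^\star}),\qquad 0<p\le\tfrac14,\quad 0<\theta\le1 .
\end{equation}
The matrix $S$ is symmetric, $|S_{ab}|\le1$ and $\sum_bS_{ab}n_b^\star=0$ for every $a$. The last condition says that expected degrees are equal, up to the absence of loops. We call $\theta$ the \emph{contrast}, and $p$, $\theta$ and $S$ may depend on $n$.

A labelling $z\in[K]^n$ has classes of sizes $n_r$ and degree sums $e_r$. Its block $r\le s$ has $e_{rs}$ edges among $N_{rs}$ dyads. The one-community labelling is $z_1$. We write $H(z)$ for the entropy of the label of a uniformly chosen node and $I(z)$ for the mutual information between its labels under $z$ and $z^\star$. The Bernoulli divergence is $\kl$.

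\subsection{Evidences}\label{sec:evid}
The \emph{Poisson evidence} has a Gamma$(1,1)$ prior on every block. The \emph{degree-corrected evidence} is that of \citet{Peixoto2017} with uniform priors on the degrees and on the edge counts. Up to factors free of $z$ they are
\[
\prod_{r\le s}\frac{e_{rs}!}{(N_{rs}+1)^{e_{rs}+1}},\qquad
\frac{\prod_{r<s}e_{rs}!\,\prod_r(2e_{rr})!!}{\prod_re_r!\,\binom{n_r+e_r-1}{e_r}}\binom{\binom{k+1}2+|A|-1}{|A|}^{-1},
\]
where the products run over the $k$ occupied labels. Both are combined with a Dirichlet--multinomial prior $p(z)$ on $K$ labels with fixed concentration.

The \emph{two-parameter model} has labels $x\in\{-1,1\}^n$ with the uniform prior. Put $x_{ij}=x_ix_j$. The $N_\pm$ dyads with $x_e=\pm1$ carry $e_\pm$ edges and share a parameter $p_\pm$. We consider the collapsed posteriors
\begin{equation}\label{eq:targets}
\mu(x)\propto\prod_\pm\mathrm B\big(1+te_\pm,\,1+t(N_\pm-e_\pm)\big)
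\qquad\text{and}\qquad
\mu(x)\propto\prod_\pm\frac{e_\pm!}{(N_\pm+1)^{e_\pm+1}} .
\end{equation}
In the first, the Bernoulli likelihood is raised to a power $t\in[\frac12,1]$, which may depend on $n$, and integrated against uniform priors. The ordinary posterior has $t=1$. The second is the Poisson posterior, for which we \emph{define} $t=1-p$.

\subsection{Samplers}\label{sec:samplers}
An \emph{allocation sampler} applies moves of two kinds, in an order that does not depend on the state. A single-site move is any kernel that changes at most one label and preserves the posterior. A split and merge move is the Metropolis--Hastings move of \citet{Jain2004} with a random launch, in the finite-label form of \citet[Appendix~B]{PR2026}. It picks two nodes and proposes to merge their classes if these differ. Otherwise it gives the second node an empty label and assigns the rest of the class to the two labels by fair coins. It then runs restricted Gibbs scans over those nodes in a fixed order and proposes the result.

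In the two-parameter model we use the Gibbs sampler $X_s$ in continuous time, started from the uniform law $\nu$. Each node is resampled from its full conditional at rate one, so a unit of time is one \emph{sweep}.

\section{Theory}\label{sec:theory}

The first subsection gives the general lower bound, the second the law of the burn-in and the third the thresholds. Probabilities refer jointly to the network and the sampler, as $n\to\infty$.

\subsection{The barrier of the Poisson representation}

\begin{theorem}[Barrier]\label{thm:barrier}
Fix $K$, $K^\star$ and the concentration of the label prior. There are constants $c,C>0$ with the following property. Let $A$ follow \eqref{eq:model} with $\theta^{-2}\ge C\log n$. Run an allocation sampler for the Poisson or the degree-corrected evidence, from uniformly random labels or from $z_1$, with at most $\exp(c/\theta^2)$ restricted scans per move. With probability tending to one, every labelling visited in the first $\exp(c/\theta^2)$ moves satisfies
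\[
I(z)\le\frac1{n\theta^2}.
\]
\end{theorem}

The bound does not involve $p$. At a given contrast, raising the mean degree raises the signal-to-noise ratio and leaves the bound unchanged. The proof follows the statistic $Q(z)=\sum_{r\le s}N_{rs}(e_{rs}/N_{rs}-p)^2$. Correlation with $z^\star$ does not pay for itself until $Q$ is of order $\theta^{-2}$. The family gap of \citet[Proposition~4.7]{PR2026} charges a constant multiple of $Q$ nats for getting there. A split proposal does not avoid the charge, because it is produced by single-site updates of the same posterior.

\subsection{The law of the burn-in}
Let $n$ be even, let $\sigma\in\{-1,1\}^n$ be balanced and let $p_e=p(1+\theta\sigma_e)$. Put
\[
\SNR=\lambda^2=\frac{np\,\theta^2}{1-p},\qquad T=\frac n{\SNR},\qquad \kappa=\frac{1-t}t\,T .
\]
Thus $\kappa=0$ for the Bernoulli posterior and $\kappa=\theta^{-2}$ for the Poisson posterior. For $k\ge0$ let $\zeta_k$ be the time at which the diffusion
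\begin{equation}\label{eq:sde}
db_s=\frac14\Big(\frac{b_s^2}{1-b_s}-k\,b_s\Big)ds+dW_s,\qquad b_0=0,
\end{equation}
first reaches $1$, where $W$ is a standard Brownian motion. Its generator is $\phi\mapsto(\rho_k\phi')'/(2\rho_k)$ with
\[
\rho_k(b)=(1-b)^{-1/2}\exp\{-b/2-(1+k)b^2/4\},\qquad b<1,
\]
and $\E\zeta_k=2\int_0^1\rho_k(b)^{-1}\int_{-\infty}^b\rho_k(a)\,da\,db$ is finite.

\begin{theorem}[Burn-in]\label{thm:law}
Suppose that $p\le\frac14$, $\SNR/\log^2n\to\infty$ and $T/\log n\to\infty$. Run the Gibbs sampler of either posterior in \eqref{eq:targets} from uniformly random labels, and let $\tau$ be the first time at which $X_s=\pm\sigma$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item (\emph{Bounded barrier.}) If $\kappa\to k<\infty$, then $8\tau/T$ converges in law to $\zeta_k$.
\item (\emph{Diverging barrier.}) If $\kappa\to\infty$, then $\kappa^{-1}\log(\tau/T)\to\frac14$ in probability.
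\end{enumerate}
For every fixed $\eta\in(0,1)$, both statements also hold for the first time at which $|\langle\sigma,X_s\rangle|\ge\eta n$.
\end{theorem}

The variable $b$ is the fitted contrast, in units that make the critical level equal to one. The limit law does not depend on the degree or on the signal except through $k$, and it is not concentrated, so independent chains on the same network finish at widely different times. Reaching a small positive correlation takes asymptotically as long as exact recovery.

The proof writes the collapsed posterior as a mixture of Ising measures indexed by $b$. Below $b=1$ each of them relaxes in a bounded number of sweeps, and the mixing density is close to $\rho_k$. At $b=1$ the relaxation time diverges, and above it the mass is exponentially large. The main step is a weighted Hardy inequality (Lemma~\ref{lem:hardy}), which shows that the sampler spends a negligible time in that region.

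\subsection{Thresholds in the contrast and in the temperature}

\begin{corollary}[Polynomial burn-in]\label{cor:thr}
In the setting of Theorem~\ref{thm:law}, say that the burn-in is polynomial if $\Pbb(\tau\le n^C)\to1$ for some $C$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For the Bernoulli posterior the burn-in is always polynomial.
\item For the Poisson posterior it is polynomial if and only if $\theta^{-2}=O(\log n)$. If $\theta^{-2}=a\log n$ with $a>0$ fixed, then $\tau=T\,n^{a/4+o_p(1)}$.
\item For the Bernoulli likelihood at power $t$ it is polynomial if and only if $1-t=O(\SNR\,\log n/n)$.
\end{enumerate}
\end{corollary}

The corollary follows by applying the theorem along subsequences on which $\kappa$ converges in $[0,\infty]$. The Poisson posterior behaves like the Bernoulli posterior at power $1-p$. By part (iii) the range of powers with polynomial burn-in shrinks to the point $t=1$, which is why a vanishing density can matter.

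\section{Discussion}\label{sec:discussion}

Whether a collapsed block model prefers the planted partition depends on the signal-to-noise ratio. Whether its sampler finds that partition depends also on the contrast and the representation. At weak contrast, a long run of a Poisson or degree-corrected sampler from an uninformed start says little about the absence of communities, and polynomially many restarts do not change this. The spectral initialisation recommended by \citet{PR2026} is then more than a convenience.

Four restrictions apply. First, Theorem~\ref{thm:barrier} is a lower bound with an unspecified constant, and it assumes a fixed label budget and equal expected degrees. Second, the upper bounds, and hence the separation between the representations, are proved only for two equal communities in the two-parameter model. Third, Theorem~\ref{thm:law} requires $\SNR\gg\log^2n$ and does not cover bounded degree. Fourth, the statement on tempering concerns a chain at a single power, and not an ensemble that exchanges states with a chain at $t=1$.

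We expect that with $K$ labels and a full block matrix the diffusion \eqref{eq:sde} is replaced by a matrix diffusion, stopped when an extreme eigenvalue reaches a critical level. We have not proved this.

\appendix
\numberwithin{equation}{section}
\section{Supporting results and proofs}

Section~\ref{app:barrier} proves Theorem~\ref{thm:barrier}, and the remaining sections prove Theorem~\ref{thm:law}. The constants $c,C$ may change between lines, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the operator norm. The measure $\mu$ is not normalised, and $\mu(f;E)$ means $\mu(f\mathbf 1_E)$.

\subsection{Proof of Theorem~\ref{thm:barrier}}\label{app:barrier}
In this proof labellings may use $K+1$ labels, and $n^{O(1)}$ is a factor between $n^{-C}$ and $n^C$. Let $\hat p_e$ be the density of the block of $z$ that contains $e$, and put
\[
D(z)=\sum_e\kl(\hat p_e\|p),\quad Q(z)=\sum_e(\hat p_e-p)^2,\quad \Lambda(z)=\frac{p(A\mid z)}{p(A\mid z_1)},\quad \bar\mu(z)=e^{-nH(z)}\Lambda(z).
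\]
By Stirling's formula the posterior $\mu(z)=p(z)\Lambda(z)$ equals $n^{O(1)}\bar\mu(z)$ on $[K]^n$. The statistic $Q$ is the squared norm of a projection of $(A_e-p)_e$, so it does not decrease under refinement.

\emph{Step 1: the evidences.} Both evidences satisfy
\begin{equation}\label{eq:E}
\Lambda(z')\ge n^{-C}\Lambda(z)\ \text{ if $z'$ refines $z$},\qquad \Lambda(z)\le n^Ce^{D(z)-Q(z)/4}.
\end{equation}
The Poisson log evidence is $\ell(z)+O(\log n)$ with $\ell(z)=\sum_e(\hat p_e\log\hat p_e-\hat p_e)$, and $\ell$ does not decrease under refinement. With $k(a,b)=a\log(a/b)-a+b$ we have $\kl(a\|b)=k(a,b)+k(1-a,1-b)$, and $k(a,b)\ge(a-b)^2/2$ on $[0,1]^2$. Hence $\ell(z)-\ell(z_1)\le\sum_ek(\hat p_e,p)\le D-Q/2$.

Let $\phi(x)=(1+x)\log(1+x)-x\log x$ and $d_r=e_r/n_r$. Up to a constant and $O(\log n)$, the degree-corrected log evidence is
\[
\sum_{r<s}e_{rs}\log\frac{e_{rs}}{e_re_s}+\sum_re_{rr}\log\frac{2e_{rr}}{e_r^2}-\sum_rn_r\phi(d_r).
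\]
This does not decrease under refinement, by the log-sum inequality and the concavity of $\phi$. Up to a constant it equals
\[
\ell(z)+\sum_{r:\,n_r\ge2}e_{rr}\log(1-1/n_r)-\sum_rn_r(1+d_r)\log(1+d_r).
\]
The last term, with its sign, is largest at $z_1$ by Jensen's inequality. The middle term is $-np/2+O(1+\sqrt Q)$, because $n_r|\hat p_{rr}-p|\le2\sqrt Q$ for $n_r\ge2$. Since $Q(z_1)\le Q(z)$, \eqref{eq:E} follows.

\emph{Step 2: a first moment.} For a fixed $z$ and fixed block densities $q_e$, the Bernoulli likelihood ratio of $(q_e)$ against $p$ has mean
\[
\prod_e\Big(1+\frac{(q_e-p)(p_e-p)}{p(1-p)}\Big)\le e^{U(z,q)},\qquad U(z,q)=\sum_e\frac{(q_e-p)(p_e-p)}{p(1-p)} .
\]
At $q=\hat p$ the likelihood ratio is $e^{D(z)}$, and $\hat p$ has at most $n^C$ possible values. With $U(z)=U(z,\hat p)$ this gives $\E e^{D(z)-U(z)}\le n^C$. There are at most $n^C$ contingency tables of $z$ against $z^\star$, and each is shared by at most $e^{n(H-I)}$ labellings. By Markov's inequality, with probability tending to one,
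\begin{equation}\label{eq:first}
\sum_z\exp\{-nH(z)+nI(z)+D(z)-U(z)\}\le n^C .
\end{equation}

\emph{Step 3: the mass of the barrier.} Let $\Omega=\{z\in[K]^n:Q(z)\le c_1\theta^{-2}\}$. Let $\mathcal G$ consist of the labellings $z^0\in\Omega$ and of those obtained from some $z^0\in\Omega$ by giving one node $i$ the label $K+1$. We claim that, for $c_1$ small and $n$ large,
\begin{equation}\label{eq:U}
U(z)\le nI(z)/2+Q(z)/8+1\qquad(z\in\mathcal G).
\end{equation}
Let $f_a(j)$ be the fraction of the $z$-class of $j$ that lies in planted community $a$, minus $n^\star_a/n$. Then $|f_a(j)|\le1$, and Pinsker's inequality gives $|f_a|^2\le nI(z)/2$. Because $\sum_bS_{ab}n_b^\star=0$, the average of $S_{z^\star_jz^\star_l}$ over $j$ and $l$ in two given classes is $\sum_{a,b}S_{ab}f_a(j)f_b(l)$. Let $\bar A$ have entries $A_{jl}-p$ and zero diagonal. Then
\[
U(z)=\frac{\theta}{2(1-p)}\sum_{a,b}S_{ab}\,f_a^\top\bar Af_b+O\big(\theta\sqrt{Q(z)}\big),
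\]
where the error comes from the pairs $j=l$ and is $O(\theta n_r|\hat p_{rr}-p|)$ for class $r$. Write $f_a=f_a^0+\gamma_a\mathbf 1_{\{i\}}$, with $f_a^0$ constant on the classes of $z^0$ and $|\gamma_a|\le2$. Take $\gamma_a=0$ if $z=z^0$. The Cauchy--Schwarz inequality gives
\[
|f_a^{0\top}\bar Af_b^0|\le\sqrt{2Q(z^0)}\,|f^0_a||f^0_b|,\qquad |(\bar Af_b^0)_i|\le\sqrt{Q(z)}\,|f_b^0| .
\]
Hence $U(z)\le C\sqrt{c_1}(nI+1)+C\theta\sqrt{Q(z)(nI+1)}$, which implies \eqref{eq:U} because $\theta\to0$.

Combining \eqref{eq:E}, \eqref{eq:first} and \eqref{eq:U} gives $\sum_{z\in\mathcal G}\bar\mu(z)e^{Q(z)/8+nI(z)/2}\le n^C$. Let $\partial\Omega$ be the set of $z'\in[K]^n\setminus\Omega$ that differ from some $z^0\in\Omega$ at a single node $i$. Giving $i$ the label $K+1$ produces $z\in\mathcal G$ that refines $z'$. Thus $Q(z)>c_1\theta^{-2}$ and $\mu(z')\le n^C\bar\mu(z)$, and at most $K$ labellings $z'$ produce the same $z$. Therefore
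\begin{equation}\label{eq:shell}
\mu(\partial\Omega)+\mu\big(\Omega\cap\{nI>\theta^{-2}\}\big)\le n^Ce^{-c_1\theta^{-2}/8}.
\end{equation}

\emph{Step 4: the sampler.} By \eqref{eq:E}, $\mu(z)\ge n^{-C}e^{-nH(z)}$. Every law that is invariant under permutations of the nodes is therefore at most $n^C\mu$. This covers both starts. All moves preserve $\mu$, so the same bound holds after every move.

Consider a split of a class of size $n_r$, with the two nodes and the two labels given. Realise the launch by moving the second node first and then the other selected nodes one at a time in random order. A given intermediate labelling $z'$ with $l$ moved nodes has probability at most $n^2/\binom{n_r}l$. It determines the current state $z$, and $\mu(z')\ge n^{-C}\mu(z)/\binom{n_r}l$ by \eqref{eq:E}. So the sub-probability law of each intermediate labelling is at most $n^{C'}\mu$. A restricted Gibbs update of a given node preserves $\mu$, so this bound holds throughout the scans. A uniform start can likewise be reached from $z_1$ by single-site changes in random order, with permutation-invariant intermediate laws.

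Since $\E Q(z_1)=O(1)$, we have $z_1\in\Omega$ with probability tending to one. Merges and rejections do not leave $\Omega$. The sampler can therefore leave $\Omega$ only after one of the labellings just listed has entered $\partial\Omega$. In the first $e^{c/\theta^2}$ moves there are at most $n^Ce^{2c/\theta^2}$ of them. A union bound with \eqref{eq:shell} proves the theorem with $c=c_1/32$. \qed

\subsection{A lemma on weakly coupled Ising measures}
For $f$ on $\{-1,1\}^n$ let $\partial_if$ be half the difference between its values at $x_i=1$ and $x_i=-1$, and let $\|\nabla f\|_\infty=\max_x|\nabla f(x)|$. The Gibbs sampler of a measure $\pi$ has Dirichlet form
\[
\cE_\pi(f)=\sum_i\min_{g\text{ free of }x_i}\pi\big((f-g)^2\big)=\sum_{\{x,x'\}}\frac{\pi(x)\pi(x')}{\pi(x)+\pi(x')}\big(f(x)-f(x')\big)^2,
\]
where the last sum is over neighbouring pairs. The first expression shows that the form of a mixture is at least the mixture of the forms. We use this fact without further comment.

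\begin{lemma}\label{lem:ising}
Let $\pi(x)\propto\exp(\frac12x^\top Jx+h\langle\sigma,x\rangle)$, where $J=\frac an\sigma\sigma^\top+\Delta$ is symmetric with zero diagonal, $-a_0\le a\le1-\eps$ and $0<\eps\le1$. If $\|\Delta\|$ and $1/n$ are small enough in terms of $a_0$ and $\eps$, then for all $h$, $f$ and $F$,
\[
\Var_\pi(f)\le\frac2\eps\,\cE_\pi(f),\qquad |\Cov_\pi(f^2,F)|\le\frac4\eps\,\|\nabla F\|_\infty\sqrt{\pi(f^2)\,\cE_\pi(f)} .
\]
\end{lemma}
\begin{proof}
Let $\psi_j=\tanh((Jx)_j+h\sigma_j)$, $w_j=1-\psi_j^2$ and $c_j=(1-x_j\psi_j)/2\ge w_j/4$. The generator is $\cL f=\sum_j(\psi_j-x_j)\partial_jf$, and $\cE_\pi(f)=\sum_j\pi(w_j(\partial_jf)^2)$. The rule $\partial_i(fg)=f\partial_ig+g\partial_if-2x_i\partial_if\partial_ig$ gives
\[
\partial_i\cL f=\cL\partial_if-\partial_if+\sum_j\partial_i\psi_j\,(\partial_jf-2x_i\partial_i\partial_jf),\qquad
\cL(g^2)=2g\cL g+4\sum_jc_j(\partial_jg)^2 .
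\]
Let $\xi=\nabla e^{s\cL}F$. Completing the square in the second differences,
\[
(\partial_s-\cL)|\xi|^2\le-2|\xi|^2+2\sum_{i,j}\partial_i\psi_j\,\xi_i\xi_j+\sum_{i,j}\frac{(\partial_i\psi_j)^2}{c_j}\xi_i^2 .
\]
Here $\partial_i\psi_j=w_j(J_{ij}+O(J_{ij}^2))$ and $\sum_jJ_{ij}^2\le(\|\Delta\|+|a|/\sqrt n)^2$. Also $|w_j-\bar w|\le|(\Delta x)_j|$, where $\bar w=\operatorname{sech}^2(h+a\langle\sigma,x\rangle/n)$. Hence
\[
\sum_{i,j}J_{ij}w_j\xi_i\xi_j\le\big(\max(a,0)+(1+|a|)\|\Delta\|\big)|\xi|^2,
\]
and $(\partial_s-\cL)|\xi|^2\le-\eps|\xi|^2$. By the maximum principle, $\|\nabla e^{s\cL}F\|_\infty\le e^{-\eps s/2}\|\nabla F\|_\infty$. Applied to an eigenfunction, this gives the first claim.

The solution of $-\cL u=F-\pi(F)$ has $\|\nabla u\|_\infty\le\frac2\eps\|\nabla F\|_\infty$, and
\[
\Cov_\pi(f^2,F)=\sum_j\pi\big(w_j(f^{j+}+f^{j-})\,\partial_jf\,\partial_ju\big),
\]
where $f^{j\pm}$ are the values at $x_j=\pm1$. Since $w_j(f^{j+}+f^{j-})^2\le4\pi(f^2\mid x_{-j})$, the second claim follows from the Cauchy--Schwarz inequality.
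\end{proof}

\subsection{The posterior as a mixture}
From now on the setting is that of Theorem~\ref{thm:law}. Then $\kappa\le T$ and $d=np\ge\frac34\lambda^2\gg\log^2n$. Put
\[
v=p(1-p),\quad Y_e=\frac{A_e-p}{\sqrt{nv}},\quad m=\frac{\langle\sigma,x\rangle}n,\quad M=\sqrt n\,m,\quad \bar x=\frac1n\sum_ix_i .
\]
As a matrix with zero diagonal, $Y=\frac\lambda n(\sigma\sigma^\top-\mathrm{Id})+Z$ with $\E Z=0$.

Let $\cR$ be the event that $\|Z\|\le C$ and all degrees are at most $3d$. A symmetric matrix with independent centred entries bounded by one, whose variances sum to at most $s^2$ in each row, has norm above $Cs+u$ with probability at most $ne^{-cu^2}$ \citep{Bandeira2016}. With Chernoff's bound this gives $\Pbb(\cR^c)\le e^{-cd}$. By the inequalities of Chebyshev and Bernstein, with probability tending to one we also have $|\sum_eY_e|\le\sqrt{n\log n}$ and $\max_i|(Z\sigma)_i|\le C\sqrt{\log n}$, and both $\operatorname{tr}Z^2$ and $\operatorname{tr}Y^2$ are $(1+o(1))n$. Outside the proof of Lemma~\ref{lem:flat} we fix networks that have these properties and satisfy that lemma. The densities $\hat p_\pm=e_\pm/N_\pm$ are then
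\begin{equation}\label{eq:phat}
\hat p_\pm=p+\sqrt{\frac vn}\ \frac{\pm x^\top Yx/n+o(1/\lambda)}{1\pm\bar x^2+O(1/n)} .
\end{equation}
Write the fitted parameters as $p_\pm=q\pm\delta$, and put
\[
b=t\lambda\sqrt{n/v}\;\delta,\qquad \hat b(x)=t\lambda\,x^\top Yx/n,\qquad \cI=\{q:|q-p|\le\sqrt{v/n}/\lambda\}.
\]

\begin{lemma}\label{lem:mix}
With a suitable normalisation, both posteriors in \eqref{eq:targets} have the form
\[
\mu(x)=2^{-n}\int\varpi(dq)\int e^{-V(q,b)}L_{q,b}(x)\,db,\qquad L_{q,b}(x)=\prod_e(1+u_ex_e),
\]
where $\varpi$ is a probability measure with $\varpi(\cI)\to1$ and $u_e=\tanh J_e$ is a function of $(A_e,q,b)$. Parts (i) and (ii) hold uniformly in $q\in\cI$ and bounded $b$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Both $u_e$ and $J_e$ have the form $\frac b\lambda Y_e(1+\eps_e)$, where $\eps_e$ and its first two $b$-derivatives are $O(\lambda^{-1}d^{-1/2})$.
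\item $V(q,0)=0$ and $\partial_bV=(1+o(1))\kappa b/2$.
\item Fix $c,\eps>0$. Given any $x$ with $1-\bar x^2\ge c$, both $|p_\pm-\hat p_\pm|$ are at most $\eps\sqrt{v/n}/\lambda$, except with probability $O(n^{-10})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\varpi$ be proportional to the integrand of the evidence at $\delta=0$. It is a Beta or Gamma law with mean $|A|/N+O(n^{-2})$ and variance $O(p/n^2)$, so $\varpi(\cI)\to1$. Now use $e^{Jx}=\cosh J\,(1+x\tanh J)$. In the Bernoulli case $J_e$ is $t\atanh(\delta/q)$ on edges and $-t\atanh(\delta/(1-q))$ on other dyads, and
\[
V=\sum_e\big[t\log\cosh(J_e/t)-\log\cosh J_e\big].
\]
In the Poisson case $J_e=A_e\atanh(\delta/q)-\delta$ and $V=\sum_e[\log\cosh(J_e+\delta)-\log\cosh J_e]$. Both $\delta/q$ and $q/p-1$ are $O(\lambda^{-1}d^{-1/2})$, which gives (i).

Let primes denote $b$-derivatives. In the Bernoulli case $V'=(1+o(1))\frac{1-t}t\,b\lambda^{-2}\sum_eY_e^2$. In the Poisson case
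\[
V'=|A|\frac\delta q\,\delta'+\sum_e\big[\tanh(J_e+\delta)-\tanh J_e\big]J_e'=(1+o(1))N\delta\delta',
\]
because $\sum_eJ_e'=o(N\delta')$ and $\sum_e|J'_e|=O(N\delta')$. Both expressions equal $(1+o(1))\kappa b/2$. Given $x$, the parameters $p_\pm$ are Beta or Gamma variables with means $\hat p_\pm+O(n^{-2})$ and variances $O(p/n^2)$. Chernoff's bound makes the probability in (iii) at most $4e^{-c'\eps^2T}$.
\end{proof}

On $\cR$ the rows of $(|Y_{ij}|)$ sum to $O(\sqrt d)$. Part (i) therefore gives, in operator norm,
\begin{equation}\label{eq:J}
J=\tfrac bn\sigma\sigma^\top+\Delta,\qquad \Delta=O(1/\lambda),\qquad \Delta'=Z/\lambda+O(\lambda^{-2}),\qquad \Delta''=O(\lambda^{-2}).
\end{equation}
Restricting the integral to $|b|\le n^{-3}$ shows that $\nu\le n^C\mu$. Each update preserves $\mu$, so for every set $E$,
\begin{equation}\label{eq:visit}
\Pbb(X\text{ visits }E\text{ before time }s)\le n^C(1+ns)\,\mu(E).
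\end{equation}

\subsection{The mixing density}
Let $\pi_{q,b}$ be the probability measure proportional to $L_{q,b}$. Remove its planted direction and add a field, by setting
\[
F(q,b,y)=\log\Big(2^{-n}\sum_xL_{q,b}(x)\exp\big\{-\tfrac b2(M^2-1)+\tfrac{b^2}4+yM\big\}\Big).
\]
Let $\pi_{q,b,y}$ be the probability measure proportional to the summand. By \eqref{eq:J}, Lemma~\ref{lem:ising} applies to $\pi_{q,b,y}$ with $a=0$ for all bounded $b$, and to $\pi_{q,b}$ with $a=b$ for bounded $b\le1-\eps$.

\begin{lemma}\label{lem:flat}
Fix $b_0$. With probability tending to one, uniformly in $q\in\cI$, $|b|\le b_0$ and $|y|\le\sqrt n$,
\[
F=n\log\cosh(y/\sqrt n)+\Xi+o(1),
\]
where $\Xi$ is differentiable in $b$, vanishes at $b=0$ and satisfies $\partial_b\Xi=o(1+y^2)$.
\end{lemma}
\begin{proof}
Write $\langle\cdot\rangle$ for the mean under $\pi_{q,b,y}$. On $\cR$ the covariance matrix of $x$ has bounded norm for every $y$, by Lemma~\ref{lem:ising}. The vector $\langle x\rangle$ vanishes at $y=0$, so $|\langle x\rangle|\le C|y|$. Thus $\langle xx^\top\rangle$ has norm at most $C(1+y^2)$ and squared Frobenius norm at most $C(n+y^4)$.

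Let $c_e$ be the mean of $x_e$ when the factor $1+u_ex_e$ is deleted. It is independent of $A_e$, and
\[
\langle x_e\rangle=c_e+\frac{(1-c_e^2)u_e}{1+u_ec_e}.
\]
In particular $\sum_ec_e^2\le C(n+y^4)$ on $\cR$. All quantities below are polynomially bounded, so $\cR^c$ is negligible in expectations.

\emph{The mean.} We have
\[
\partial_bF=\sum_e\frac{u_e'c_e}{1+u_ec_e}-\frac1n\sum_e\sigma_e\langle x_e\rangle+\frac b2 .
\]
By Lemma~\ref{lem:mix}(i), $\E u_e'=\sigma_e/n+r_e$, where $r_e$ depends only on $\sigma_e$. Each of $r_e$, $\E u_e-b\sigma_e/n$, $\E u_e^2$ and $\E|u_eu_e'|$ is $O(1/(n\lambda^2))$. Averaging over $A_e$ alone turns the $e$th terms of the two sums into
\[
\Big(\frac{\sigma_e}n+r_e\Big)c_e+O\Big(\frac{c_e^2}{n\lambda^2}\Big)
\qquad\text{and}\qquad
\sigma_ec_e+\frac bn+O\Big(\frac{c_e^2}n+\frac1{n\lambda^2}\Big).
\]
The terms $\sigma_ec_e/n$ cancel, and $bN/n^2$ cancels $b/2$ up to $O(1/n)$. Since $\E c_e=\E\langle x_e\rangle+O(1/n)$, the norm bound on $\langle xx^\top\rangle$ gives $\E\sum_er_ec_e=O((1+y^2)/\lambda^2)$. Using $y^4\le ny^2$, we obtain $\partial_b\E F=O((1+y^2)/\lambda^2)$.

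\emph{The fluctuation.} Changing $A_e$ changes $F$ by at most $D_e=C|c_e|/(\lambda\sqrt d)$. The sum $\sum_ep_eD_e^2$ is at most $C(1+y^4/n)/\lambda^2$ on $\cR$, and it is always at most $n$. We use two martingale inequalities, for $r\ge2$. The $L^r$ norm of a martingale is at most $Cr$ times that of its largest increment plus $C\sqrt r$ times that of the square root of its predictable variation \citep[Theorem~4.1]{Pinelis1994}. For non-negative variables $\eta_j$ and any filtration, $\|\sum_j\E(\eta_j\mid\mathcal F_{j-1})\|_{L^r}\le r\|\sum_j\eta_j\|_{L^r}$ \citep{Garsia1973}. Apply them to the martingale that reveals the dyads in turn, with $r=\log n$. Since $d\gg\log^2n$, they give for $\xi=F-\E F$
\[
\|\xi\|_{L^r}\le C\,\frac{\log n}\lambda\Big(1+\frac{y^2}{\sqrt n}\Big).
\]
The probability that $|\xi|$ exceeds $e^j$ times this bound is at most $n^{-j}$. The function $F$ is Lipschitz in $(q,b,y)$ with a polynomial constant. A union bound over a grid therefore gives $\xi=o(1+y^2/\sqrt n)$ uniformly, with probability tending to one.

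For $y^2\le\sqrt n$ take $\Xi=\E F-n\log\cosh(y/\sqrt n)$. For $y^2>\sqrt n$ take $\Xi=F-n\log\cosh(y/\sqrt n)$, so that $\partial_b\xi$ remains to be bounded. On $\cR$, \eqref{eq:J} and Lemma~\ref{lem:ising} give
\[
|\partial_b^2F|\le\Var(\tfrac12x^\top\Delta'x)+n\|\Delta''\|+\Big|\sum_e(\log\cosh J_e)''\Big|+1\le CT .
\]
Hence $|\partial_b^2\xi|\le Cn$. On a fixed interval, $\sup|\xi'|\le C\sup|\xi|+C(\sup|\xi|\sup|\xi''|)^{1/2}$, and this is $o(y^2)$ when $y^2>\sqrt n$.
\end{proof}

The lemma controls the moment generating function of $M$ under $\pi_{q,b,0}$. Uniformly in $q$ and $b$, the variable $M$ converges in law to a standard normal, and $\pi_{q,b,0}(|M|\ge s)\le3e^{-(1-o(1))s^2/2}$ for all $s\ge0$. Multiplying by $e^{bM^2/2}$ gives, uniformly in $q\in\cI$ and bounded $b\le1-\eps$,
\begin{equation}\label{eq:rho}
\nu(L_{q,b})\to\rho_0(b),\qquad \pi_{q,b}(|M|\ge s)\le Ce^{-\eps s^2/4}.
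\end{equation}

We keep the symbol $\mu$ for the joint measure of $(x,q,b)$. When $b>0$ we adjoin a variable $y$ that is normal with mean $bM$ and variance $b$. Given $(q,b,y)$ the labels then have law $\pi_{q,b,y}$, and $(q,b,y)$ has density
\begin{equation}\label{eq:varrho}
\varrho=(2\pi b)^{-1/2}\exp\{-V-b/2-b^2/4-y^2/(2b)+F\}
\end{equation}
with respect to $\varpi(dq)\,db\,dy$. For $y=O(\sqrt T)$ we have $F=y^2/2+o(1+y^2)$. Since $F$ is convex in $y$, also $\partial_yF=y+o(1+|y|)$ in that range.

\subsection{Two estimates for the Dirichlet form}
Fix a large constant $R$, put $B=R^5$, and let
\[
\Omega=\{x:\ |\hat b|<B,\ \ |m|<R/\lambda,\ \ |\bar x|<\lambda^{-1/2}\}.
\]
Let $\bar\Omega$ be $\Omega$ together with its neighbours. Constants may depend on $R$ unless we say otherwise. On $\bar\Omega$ we have $|Yx|\le CR\sqrt n$, so
\begin{equation}\label{eq:grad}
T|\nabla\hat b|^2=4t^2|Yx|^2/n\le CR^2
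\end{equation}
with $C$ independent of $R$. In particular one flip changes $\hat b$ by $o(1)$. By \eqref{eq:phat} and Lemma~\ref{lem:mix}(iii), for every $\eps>0$,
\begin{equation}\label{eq:lift}
\mu\big(q\in\cI,\ |b-\hat b(x)|\le\eps\ \big|\ x\big)\to1\quad\text{uniformly in }x\in\bar\Omega .
\end{equation}
It follows from \eqref{eq:J} and \eqref{eq:lift} that $\mu(x)\le2^{-n}e^{CT}$ on $\bar\Omega$. Hoeffding's inequality for $\bar x$ and the tail bound in \eqref{eq:rho} then give
\begin{equation}\label{eq:sides}
\mu(\bar\Omega,\ |\bar x|\ge\lambda^{-1/2})\le e^{-3T},\qquad
\mu(\bar\Omega,\ |m|\ge R/\lambda,\ \hat b\le1-\eps)\le Ce^{-\eps R^2T/8}.
\end{equation}

\begin{lemma}[Below the critical level]\label{lem:slow}
Uniformly in $f$, $q\in\cI$ and $-B-1\le b\le1-\eps$, the average $\bar f(q,b)=\pi_{q,b}(f)$ satisfies
\[
(\partial_b\bar f)^2\le(1+o(1))\frac T4\,\cE_{\pi_{q,b}}(f),
\]
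and $\pi_{q,b}(|Yx|^2)=(1+o(1))n$.
\end{lemma}
\begin{proof}
Write $\pi=\pi_{q,b}$ and use the notation of Lemma~\ref{lem:ising}. By \eqref{eq:rho}, $M$ has bounded moments. Since $|\psi|\le|Jx|\le C|M|+C\sqrt n/\lambda$, we get $\pi(|\psi|^2)=o(n)$. For $i\ne j$ we have $\pi(x_ix_j)=\pi(\psi_ix_j)$, so
\[
\pi(|Zx|^2)=\operatorname{tr}Z^2+O(\sqrt n\,\pi(|\psi|))=(1+o(1))n .
\]
The same holds for $Yx$, because $\lambda^2\pi(M^2)=o(n)$.

Let $\Phi=\frac12x^\top Zx$. We have $\partial_b\bar f=\Cov_\pi(f,\frac12x^\top J'x)$. By \eqref{eq:J} and Lemma~\ref{lem:ising}, $\frac12x^\top J'x-\Phi/\lambda$ has variance $O(1+n/\lambda^4)=o(T)$. Moreover $\cL\Phi=\Psi-2\Phi$ with $\Psi=\psi^\top Zx$, so
\[
\Cov_\pi(f,\Phi)=\tfrac12\cE_\pi(f,\Phi)+\tfrac12\Cov_\pi(f,\Psi),\qquad \cE_\pi(\Phi)\le\pi(|Zx|^2).
\]
By the Poincar\'e inequality of Lemma~\ref{lem:ising}, it suffices to show that $\pi(|\nabla\Psi|^2)=o(n)$. The product rule gives
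\[
\nabla\Psi=Z\psi+J\operatorname{diag}(w)Zx+r,\qquad |r|\le C\sqrt n/\lambda .
\]
The first term has norm at most $C|\psi|$. Since $|w_j-\bar w|\le|(\Delta x)_j|$, the second has norm at most $C\sqrt n/\lambda+C|\langle Z\sigma,x\rangle|/\sqrt n$. Finally $\pi(\langle Z\sigma,x\rangle^2)\le Cn$, by symmetry and the Poincar\'e inequality.
\end{proof}

Put $\cD=\frac T8\cE_\mu$ and $\cD_\alpha(f)=\cD(f)+\alpha\mu(f^2)$. The number $\alpha$ may depend on $n$, subject to $\alpha_0e^{-\kappa}\le\alpha\le1/\alpha_0$ for a fixed $\alpha_0>0$. Choose $y_1=O(\sqrt T)$ so that, given $x\in\bar\Omega$ and $0<b\le B+1$, the event $|y|>y_1$ has probability at most $e^{-3T}$. For $0<\eps<\frac1{12}$ let
\[
\cB=\{q\in\cI,\ \eps\le b\le B+1,\ |y|\le y_1\},\qquad \cB_0=\{q\in\cI,\ -B-1\le b<\eps\}.
\]
By \eqref{eq:lift}, $\cB\cup\cB_0$ has conditional probability $1-o(1)$ given any $x\in\bar\Omega$.

\begin{lemma}[Hardy inequalities]\label{lem:hardy}
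Let $\cK=e^{(1/4+3\eps)\kappa}$. For large $n$ and every $f$ that vanishes outside $\Omega$,
\begin{align}
\mu\big((1+y^2)f^2;\ \cB,\ b\ge1+\eps\big)&\le C_\eps\,\cD_\alpha(f)/T,\label{eq:H1}\\
\mu\big((1+y^2)^2f^2;\ \cB\big)+\mu(f^2;\cB_0)&\le C\cK\,\cD_\alpha(f),\label{eq:H2}
\end{align}
where $C_\eps$ does not depend on $R$.
\end{lemma}
\begin{proof}
Let $G=\pi_{q,b,y}(f^2)^{1/2}$. The derivatives of $G^2$ in $y$ and in $b$ are the covariances of $f^2$ with $M$ and with $\frac12x^\top\Delta'x$. These two functions have gradients bounded by $1$ and $C\sqrt T$. Lemma~\ref{lem:ising} gives
\[
\int\varrho\,\big[T(\partial_yG)^2+(\partial_bG)^2\big]\le C\cD(f),
\]
where the integral is over $q\in\cI$, $\eps\le b\le B+1$ and all $y$.

\emph{Above the critical level.} For $b\ge1+\eps$ and $|y|\le2y_1$, \eqref{eq:varrho} gives $1+y\,\partial_y\log\varrho\ge c_\eps(1+y^2)$. If $\varphi(y)$ vanishes at $\pm2y_1$, then
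\[
\int\varrho\,(1+y\,\partial_y\log\varrho)\varphi^2\,dy=-2\int\varrho\,y\varphi\varphi'\,dy,
\]
and hence $\int\varrho(1+y^2)\varphi^2\le C_\eps\int\varrho\varphi'^2$. Take $\varphi=\chi G$, with a cutoff $\chi$ equal to one on $[-y_1,y_1]$. The term containing $\chi'$ contributes at most $Ce^{-3T}\mu(f^2)\le\alpha\mu(f^2)/T$. This proves \eqref{eq:H1}. Since $y^2\le CT$ on $\cB$, it also bounds the part of \eqref{eq:H2} with $b\ge1+\eps$.

\emph{Across the critical level.} Fix $q$ and $y$. On $\eps\le b\le1+2\eps$, Lemma~\ref{lem:flat} gives $\varrho=e^{-V+O(1)}\hat\varrho$, where
\[
\log\hat\varrho=b-\frac{y^2}{2b}+n\log\cosh\frac y{\sqrt n}+\Xi,\qquad \partial_b\log\hat\varrho\ge\frac{1+y^2}5 .
\]
If $\varphi(b)$ vanishes at $1+2\eps$, then $\int\hat\varrho'\varphi^2\le-2\int\hat\varrho\varphi\varphi'$, and hence $(1+y^2)^2\int\hat\varrho\varphi^2\le100\int\hat\varrho\varphi'^2$. Returning to $\varrho$ costs a factor $Ce^{(1/4+2\eps)\kappa}$, because $0\le V\le(\frac14+2\eps)\kappa$ on this interval. Take $\varphi=\chi G$ with $\chi=1$ on $[\eps,1+\eps]$, and bound the term containing $\chi'$ by \eqref{eq:H1}. The first term of \eqref{eq:H2} is then at most $Ce^{(1/4+2\eps)\kappa}\cD_\alpha(f)$.

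\emph{Near and below zero.} For $-B-1\le b\le\eps$,
\[
\pi_{q,b}(f^2)\le C\cE_{\pi_{q,b}}(f)+C\int_\eps^{2\eps}\bar f^2\,db'+C\int_b^{2\eps}(\partial_b\bar f)^2\,db' .
\]
Lemma~\ref{lem:mix}(ii) gives $e^{-V(q,b)}\le e^{\eps\kappa}e^{-V(q,b')}$ for $b\le b'\le2\eps$. Integrate, and apply \eqref{eq:rho} and Lemma~\ref{lem:slow}. The result is $\mu(f^2;\cB_0)\le Ce^{\eps\kappa}[\cD(f)+\mu(f^2;\cB)]$, which completes the proof.
\end{proof}

\subsection{The exit time}\label{app:exit}
Let $\tau_\Omega$ be the first time at which $X_s\notin\Omega$, and put $\zeta=8\tau_\Omega/T$.

\begin{proposition}\label{prop:exit}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\kappa\to k<\infty$, then $\zeta$ converges in law to the exit time $\zeta_k^B$ of \eqref{eq:sde} from $(-B,1)$.
\item If $\kappa\to\infty$, $\eps<\frac1{12}$ and $\eps R^2\ge24$, then $e^{(1/4-3\eps)\kappa}\le\zeta\le e^{(1/4+4\eps)\kappa}$ with probability tending to one.
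\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Step 1: the Green function.} Define $g\ge0$, vanishing outside $\Omega$, by
\[
g(x)\mu(x)=\E\int_0^\zeta e^{-\alpha s}\mathbf 1\{X_{sT/8}=x\}\,ds .
\]
Dynkin's formula and reversibility give, for every $f$,
\begin{equation}\label{eq:dynkin}
\E\big[e^{-\alpha\zeta}f(X_{\tau_\Omega})\big]=\nu(f)-\cD_\alpha(g,f).
\end{equation}
In particular $\alpha\mu(g)=1-\E e^{-\alpha\zeta}$ and $\cD_\alpha(g)=\nu(g)$.

The initial law is a member of the mixture, since $\nu=\pi_{q,0}$ for every $q$. On $|b|\le l=\frac12(1+\kappa)^{-1/2}$ the density $e^{-V}\nu(L_{q,b})$ is bounded below. By Lemma~\ref{lem:slow},
\[
\nu(g)^2\le C\int_{\cI}\varpi(dq)\int_{-l}^l\big[l^{-1}\bar g^2+l(\partial_b\bar g)^2\big]db\le C(1+\kappa)\alpha^{-1}\cD_\alpha(g).
\]
Hence, with constants independent of $R$,
\begin{equation}\label{eq:energy}
\cD_\alpha(g)=\nu(g)\le s_0:=C(1+\kappa)/\alpha\le Ce^{2\kappa}.
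\end{equation}
If $f$ is a non-decreasing $1$-Lipschitz function of $g$ that vanishes where $g$ does, then
\begin{equation}\label{eq:trunc}
\cD_\alpha(f)\le\cD_\alpha(g,f)=\nu(f).
\end{equation}

\emph{Step 2: the occupation time.} Let $E_j=\cB\cap\{2^j\le1+y^2<2^{j+1}\}$ for $j\ge0$. By \eqref{eq:varrho}, $\mu(E_j)\le C\exp(2^{j+1})$. Apply \eqref{eq:H2} to $\min(g,s)$, using \eqref{eq:trunc}, and to $g$, using \eqref{eq:energy}. This gives
\[
\mu(g>s,\,E_j)\le C\cK4^{-j}/s,\qquad \mu(g;\,g>s_0,\,E_j)\le C\cK4^{-j}.
\]
Integrate the first bound over $\exp(-2^{j+2})\le s\le s_0$, and use the bound on $\mu(E_j)$ for smaller $s$. We obtain
\begin{equation}\label{eq:occ}
\mu(g;E_j)\le C\cK(1+\kappa)2^{-j}.
\end{equation}
The set $\cB_0$ has bounded mass, and the same argument gives it the bound for $j=0$. Hence $\mu(g)\le C\cK(1+\kappa)$.

\emph{Step 3: proof of (b).} With $\alpha=e^{-(1/4+4\eps)\kappa}$, Step~2 gives $\alpha\mu(g)\to0$. Thus $\alpha\zeta\to0$ in probability.

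Now take $\alpha=e^{-(1/4-3\eps)\kappa}$ and $f=\phi(\hat b)\mathbf 1_\Omega$. Here $\phi$ is smooth with values in $[0,1]$, equal to one for $|b|\le1-3\eps$ and to zero for $|b|\ge1-2\eps$. By \eqref{eq:sides}, the pairs with one end outside $\Omega$ contribute at most $CnTe^{-3T}$ to $\cD(f)$. By \eqref{eq:grad} and \eqref{eq:lift}, the other pairs contribute at most $C\mu(q\in\cI,\ 1-4\eps\le|b|\le1-\eps)$. Lemma~\ref{lem:mix}(ii) and \eqref{eq:rho} give $\cD(f)\le Ce^{-(1/4-2\eps)\kappa}$, so $\cD(g,f)^2\le s_0\cD(f)\to0$.

Under $\nu$ the variable $\hat b$ has mean zero and variance $O(1/T)$, and $\nu(\Omega)\to1$. Thus $\nu(f)\to1$, and \eqref{eq:dynkin} gives $\alpha\mu(g)\ge\alpha\mu(gf)\to1$. Hence $\alpha\zeta\to\infty$ in probability.

\emph{Step 4: the limit of the Green function.} Let $\kappa\to k$, so that $t\to1$, and fix $\alpha>0$. Put
\[
\cD^\infty(\phi)=\int\big(\alpha\phi^2+\tfrac12\phi'^2\big)\rho_k\,db,\qquad \gamma_n(b)=\int_{\cI}\bar g(q,b)\,\varpi(dq).
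\]
By Lemma~\ref{lem:slow}, \eqref{eq:rho} and Jensen's inequality, the part of $\cD^\infty(\gamma_n)$ on any compact subset of $[-B-1,1)$ is at most $(1+o(1))\cD_\alpha(g)$, which is bounded. Along a subsequence, $\gamma_n$ therefore converges locally uniformly to some $\gamma$, and by lower semicontinuity
\begin{equation}\label{eq:liminf}
\cD^\infty(\gamma)\le\lim\cD_\alpha(g)=\lim\nu(g)=\gamma(0).
\end{equation}

By \eqref{eq:lift}, $\gamma$ vanishes on $[-B-1,-B]$. It also vanishes at $1$, as follows. Given $q$ and $b\in[\frac12,1)$, the variable $y$ is asymptotically normal with mean zero and variance $b/(1-b)$. The event $1\le(1-b)y^2\le4$ thus has limiting probability bounded below, and
\[
\bar g(q,b)^2\le C(1-b)\,\mu\big(y^2g^2;\,|y|\le y_1\ \big|\ q,b\big)+C\Var_{\pi_{q,b}}(g).
\]
On compact subsets of $[\frac12,1)$ the last term integrates to $O(1/T)$. By \eqref{eq:H2}, $\int_{1/2}^1\gamma^2(1-b)^{-1}\rho_k\,db<\infty$. Since $\gamma'$ is square integrable, $\gamma$ has a limit at $1$, and this limit must be zero.

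Let $\phi$ be smooth with compact support in $(-B,1)$, and let $f=\phi(\hat b)\mathbf 1_\Omega$. Then $\nu(f)\to\phi(0)$. By \eqref{eq:sides}, the pairs leaving $\Omega$ contribute $o(1)$ to $\cD(f)$. The others contribute at most $\frac T8\mu(|\nabla\phi(\hat b)|^2;\Omega)$. By \eqref{eq:grad}, \eqref{eq:lift} and the last claim of Lemma~\ref{lem:slow}, $\limsup\cD_\alpha(f)\le\cD^\infty(\phi)$. The inequality $\cD_\alpha(g-f)\ge0$ reads $\nu(g)\ge2\nu(f)-\cD_\alpha(f)$. With \eqref{eq:liminf} it gives
\[
2\gamma(0)-\cD^\infty(\gamma)\ \ge\ \gamma(0)\ \ge\ 2\phi(0)-\cD^\infty(\phi).
\]
Both $\rho_k$ and $1/\rho_k$ are integrable on $(-B,1)$, so these $\phi$ are dense among the functions of finite energy that vanish at both ends. Hence $\gamma$ is the unique maximiser of the right side in that class. This maximiser is the $\alpha$-Green function, with respect to $\rho_k$, of \eqref{eq:sde} killed at $-B$ and $1$. In particular $\alpha\int\gamma\rho_k=1-\E e^{-\alpha\zeta_k^B}$.

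\emph{Step 5: proof of (a).} It remains to show that $\mu(g)\to\int\gamma\rho_k$. The part of $\mu(g)$ outside $\cB\cup\cB_0$ is $o(1)$. For small $\eta>0$ the part with $b\le1-\eta$ converges to $\int_{-B}^{1-\eta}\gamma\rho_k$. Split the rest into three pieces. By \eqref{eq:occ}, the piece with $y^2>r$ is at most $C/r$. By the Cauchy--Schwarz inequality, \eqref{eq:varrho} and \eqref{eq:energy}, the piece with $y^2\le r$ and $|b-1|<\eta$ is at most $C_r\sqrt\eta$. By \eqref{eq:H1} with $\eta$ in place of $\eps$, the piece with $y^2\le r$ and $b\ge1+\eta$ is $O(T^{-1/2})$. Let $n\to\infty$, then $\eta\to0$ and then $r\to\infty$. The Laplace transform of $\zeta$ converges to that of $\zeta_k^B$.
\end{proof}

\subsection{The exit point and the descent}
Assume that $\kappa$ converges in $[0,\infty]$. By Proposition~\ref{prop:exit}, $\tau_\Omega+3\log n\le e^{2T}$ with probability tending to one. By \eqref{eq:visit}, the probability of visiting a given set of mass $O(e^{-3T})$ before time $e^{2T}$ tends to zero. We call such a set \emph{avoided}. In this section the constants $c,C$ do not depend on $R$.

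\begin{lemma}\label{lem:side}
With probability tending to one as $n\to\infty$ and then $R\to\infty$, the state $X_{\tau_\Omega}$ satisfies $|m|\ge R/\lambda$, $\hat b\ge\frac12$ and $|\bar x|<\lambda^{-1/2}$.
\end{lemma}
\begin{proof}
The two sets in \eqref{eq:sides}, with $\eps=\frac12$, are avoided. It remains to exclude $\hat b\le-B$ and $\hat b\ge B$. Take $\alpha=\alpha_0e^{-\kappa}$. By Proposition~\ref{prop:exit} and $\zeta_k^B\le\zeta_k$, the quantity $\limsup_n\E(1-e^{-\alpha\zeta})$ tends to zero with $\alpha_0$, uniformly in large $R$. By \eqref{eq:dynkin}, it suffices to find for each of the two sides a function $f\ge0$, equal to one there, with $\nu(f)\to0$ and $\limsup_n|\cD(g,f)|\to0$ as $R\to\infty$.

For the lower side let $f$ decrease linearly in $\hat b$ from one at $-B$ to zero at $-B+1$. By \eqref{eq:grad}, \eqref{eq:lift}, \eqref{eq:rho} and \eqref{eq:energy},
\[
\cD(g,f)^2\le Cs_0R^2\,\mu(\Omega,\ \hat b\le-B+2)\le Cs_0R^2e^{-B-2\kappa}\le CR^2e^{-B}.
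\]

For the upper side let $f$ increase linearly from zero at $B/2$ to one at $B$. Put $s_j=2^{-j}s_0$ and write $g=\sum_{j\ge0}g_j$, where $g_0=(g-s_0)_+$ and $g_j=(\min(g,s_{j-1})-s_j)_+$. By \eqref{eq:trunc}, $\cD(g_j)\le s_j$. Only pairs with an end in $\{g>s_j\}$ contribute to $\cD(g_j,f)$, so
\[
|\cD(g_j,f)|\le\frac{CR}B\sqrt{a_j},\qquad a_j=s_j\,\mu(g>s_j,\ \hat b\ge B/3).
\]
By \eqref{eq:lift}, $a_j\le2s_j\mu(g>s_j,\cB,b\ge B/4)$. Inequality \eqref{eq:H1} for $\min(g,s_j)$ and formula \eqref{eq:varrho} give
\[
s_j\,\mu(1+y^2;\ g>s_j,\cB,b\ge B/4)\le C/T,\qquad \mu(\cB,\ b\ge B/4,\ y^2\le j/2)\le Ce^{j/2-2\kappa}.
\]
Also $\mu(\Omega)\le Ce^{BR^2T}$, by \eqref{eq:lift}, Lemma~\ref{lem:flat} at $y=0$ and $M^2\le R^2T$. Therefore
\[
a_j\le C\min\Big\{\frac1T,\ \ e^{-j/6}+\frac1{jT},\ \ 2^{-j}e^{2BR^2T}\Big\}.
\]
Use the first bound for $j\le6\log T$, the second up to $j=4BR^2T$ and the third beyond. This gives $\sum_j\sqrt{a_j}\le CR\sqrt B+o(1)$. Hence $|\cD(g,f)|\le CR^2/\sqrt B+o(1)=CR^{-1/2}+o(1)$.
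\end{proof}

\begin{lemma}\label{lem:descent}
For $R$ large, the probability that the event of Lemma~\ref{lem:side} occurs and $\tau>\tau_\Omega+3\log n$ tends to zero.
\end{lemma}
\begin{proof}
By symmetry let $m>0$ at time $\tau_\Omega$.

\emph{The fitted contrast stays large.} By Hoeffding's inequality, the set of $x$ with $m\ge R/(2\lambda)$ and $2^n\mu(x)\le e^{nm^2/4}$ has mass at most $(n+1)e^{-R^2T/16}$, so it is avoided. Bounding the evidence by the maximised likelihood, and the divergence by the $\chi^2$ distance, gives $2^n\mu(x)\le n^C\exp\{Cn^2(\hat p_+-\hat p_-)^2/v\}$. So the visited states with $m\ge R/(2\lambda)$ have $|\hat p_+-\hat p_-|\ge cm\sqrt{v/n}$.

Let $c_2>0$ be a constant chosen below. While $1-\bar x^2\ge c_2$, one flip changes $\hat p_\pm$ by $O(p/n)=o(\sqrt{v/n}/\lambda)$, so the difference cannot change sign. It is positive at time $\tau_\Omega$. Hence, as long as $m\ge R/(2\lambda)$ and $1-\bar x^2\ge c_2$,
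\begin{equation}\label{eq:contrast}
\hat p_+-\hat p_-\ge cm\sqrt{v/n}.
\end{equation}

\emph{One update.} Node $i$ may be updated by drawing $p_\pm$ given $x_{-i}$ and then drawing $x_i$ given $p_\pm$. By Lemma~\ref{lem:mix}(iii), $|p_\pm-\hat p_\pm|\le\sqrt{v/n}/\lambda$ except with probability $O(n^{-10})$. The log odds of $x_i=1$ are $\beta\sum_{j\ne i}(A_{ij}-\bar q)x_j$. Here $\beta$ is $t(\operatorname{logit}p_+-\operatorname{logit}p_-)$ or $\log(p_+/p_-)$, and $\bar q\in[p_-,p_+]$ by the mean value theorem. Since $\sigma$ is balanced, $m\le1-|\bar x|$. With \eqref{eq:phat} this gives
\[
\sqrt{n/v}\;|\bar q-p|\,|\bar x|\le(1+o(1))\frac{(\lambda m^2+C)|\bar x|}{1-\bar x^2}\le\big(\tfrac12+o(1)\big)\lambda m+\frac C{c_2}.
\]
For $R$ large in terms of $c_2$, the conditional mean of $\sigma_ix_i$ after the update is therefore at least
\[
\tanh(h(1-s_i))\ge(1-2s_i)\tanh h,\qquad h=\frac{\beta\sqrt{nv}\,\lambda m}6,\quad s_i=\frac{3|(Zx)_i|}{\lambda m}.
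\]
Let $\omega=\min\{1,\sqrt{nv}\,\lambda m(\hat p_+-\hat p_-)/p\}$. We have $p_+\le(2+o(1))p$, so $\beta\ge c(\hat p_+-\hat p_-)/p$. The reverse inequality holds with another constant if $p_-\ge p/2$, and otherwise $\omega=1$. Thus $c\omega\le\tanh h\le C\omega$. The average of the $s_i$ is at most $C/R$. By \eqref{eq:contrast}, the drift of $m$ is at least
\[
c_3\min(1,\lambda m^2)-m,
\]
with an absolute constant $c_3\in(0,1)$. Set $c_2=c_3/40$.

\emph{Growth.} Over a time $3\log n$ the martingale part of $m$ is $O_p(\sqrt{\log n/n})=o_p(1/\lambda)$. For $R/(2\lambda)\le m\le c_3/2$ the drift is at least $\frac{c_3}2\min(1,\lambda m^2)$. During a time $\frac14$ fewer than $n/4$ distinct nodes are updated with probability tending to one, so $|\bar x|\le\frac12+o(1)$. Hence $m$ reaches $2c_2$ within the time $C/R+\frac1{10}+o(1)<\frac14$, without falling below $R/(2\lambda)$.

\emph{Exact recovery.} While $m\ge c_2$ we have $1-\bar x^2\ge c_2$ and $h\ge c\lambda\gg\log n$. A node with $s_i\le\frac12$ is then set to $\sigma_i$ with probability $1-O(n^{-10})$. Let $D$ be the Hamming distance from $x$ to $\sigma$. Since $\max_i|(Z\sigma)_i|=o(\lambda)$, the number of other nodes is at most $C|Z(x-\sigma)|^2/\lambda^2\le CD/\lambda^2$. The drift of $D$ is thus at most $-D/2$ when $D\ge1$. So $m$ stays above $c_2$ with probability tending to one, and $e^{s/2}D$ is a supermartingale until $D=0$ or one of the conditions above fails. The chain reaches $\sigma$ within a further time $\frac52\log n$ with probability tending to one.
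\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Before $\tau_\Omega$ we have $|m|<R/\lambda\to0$. For large $n$, the first time at which $|m|\ge\eta$ therefore lies between $\tau_\Omega$ and $\tau$. By Lemmas~\ref{lem:side} and~\ref{lem:descent}, $\tau\le\tau_\Omega+3\log n=\tau_\Omega+o(T)$ with probability tending to one as $n\to\infty$ and then $R\to\infty$. Part (a) follows from Proposition~\ref{prop:exit}(a), since $\zeta_k^B$ increases to $\zeta_k$ as $B\to\infty$. Part (b) follows from Proposition~\ref{prop:exit}(b), since $\eps$ is arbitrary.
\end{proof}

\end{document}
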